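\documentclass[leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Null-Controllability of Piecewise Linear Markov Switch Systems:\\
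A Universal Tail Exponent and a Phase Transition at the First Moment\thanks{\textbf{AMS MSC:} 93B05, 93B27, 93E15, 60J27. \textbf{Keywords:} Exact and approximate (null-)controllability; Markov switch process; Heavy tails; Invariance; Undecidability.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-dimensional linear systems whose coefficients and multiplicative jumps are governed by an observed finite Markov chain. The control acts on the drift, and the number of jumps is not bounded. We determine the optimal tail exponent of the controls that steer a given state exactly to zero. Only three cases occur, and a finite algebraic test separates them: no such control exists, one of them has all moments, or the best possible tail is $\PP(\|u\|>R)=R^{-1+o(1)}$. The last case is generic when no mode is absorbing and there are at most half as many inputs as state variables. Second, we characterize approximate controllability in $\LL^p$, from all initial modes, for every $0<p<\infty$. The criterion is Kalman's condition in each mode for $p<1$, and an invariance condition for $p>1$. In both ranges it also characterizes exact null-controllability with a finite $p$-th moment. At $p=1$ the criterion involves seminorms, is undecidable, and does not imply the existence of null controls with finite mean. Two gene expression models illustrate the results.
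\end{abstract}

\section{Introduction}

This paper determines how large a control has to be in order to bring a piecewise linear Markov switch system to rest. The systems are those of Goreac and Martinez \cite{GM} and of Goreac, Grosu and Rotenstein \cite{GGR}. An observed, uncontrolled Markov chain $\Gamma$ with finitely many modes selects the coefficients of a linear control system in $\R^N$, and every switch multiplies the state $X$ by a matrix. The control enters the drift only.

Controllability of linear stochastic systems is usually studied in mean square, by duality with backward equations. For Brownian noise, this has led to criteria for exact terminal-controllability \cite{Peng}, approximate controllability \cite{BQT,G08} and, recently, exact null-controllability \cite{LW}. For switch systems with a bounded number of jumps, \cite{GGR} characterizes approximate null-controllability by iterated invariant subspaces, and \cite{G16} characterizes exact null-controllability by a limit of Riccati equations. Approximately reachable targets are studied in \cite{G18}. On the side of stabilization, Fang and Loparo \cite{FL} showed that controllability of each mode implies almost sure stabilizability, although it does not imply moment stabilizability in general (see also \cite{CM}).

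The mean-square requirement is restrictive. With at most $N/2$ inputs and no absorbing mode, almost every system fails the invariance condition, although all its modes satisfy Kalman's condition (Remark \ref{RemGeneric}). Such a system can still be steered to zero almost surely, by restarting a deterministic control after each jump. What the mean-square theory detects is therefore the size of the control. This size is a random variable, and one would like to know how light its tail can be made.

Our main result (Theorem \ref{ThTail}) answers this question for every initial state. If a state can be steered to zero at all, then either some control doing so has all moments, or the optimal tail is $R^{-1+o(1)}$. The exponent $1$ does not depend on the dimension, the controllability indices or the jump rates. By contrast, the tail exponents of uncontrolled switched systems vary with the coefficients \cite{dSY}. The theorem remains true when the rates depend on the state or on the past, provided they stay comparable to fixed ones (Corollary \ref{CorPDMP}).

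Second, we give a controllability criterion in $\LL^p$ for every $p\in(0,\infty)$ (Theorem \ref{ThLp}). For $p>1$ it is the condition of \cite{GGR}, with the bound on the number of jumps removed. The new phenomena occur for $p\le1$. Below $1$, Kalman's condition in each mode is necessary and sufficient for approximate controllability, for exact null-controllability and for stabilization of the $p$-th moment at any rate. At $p=1$, controllability is undecidable, and the approximate and exact notions separate (Theorem \ref{ThCritical}).

Duality is not available for $p<1$, so we work directly with the state equation. To move in the direction $A_\gamma x$, where $A_\gamma$ is the drift between jumps, one holds the state near $x/s$ for a short time $s$. A jump interrupts this with probability of order $s$, which contributes $s^{1-p}$ to the $p$-th moment. This is the source of the threshold. For $p<1$, such moves can be nested on well separated time scales. The same effect underlies Peetre's observation \cite{Peetre} that Sobolev spaces degenerate for $p<1$. To pass from approximate to exact control we use a sequence of shrinking time intervals, as in \cite{LR,LW}. The lower bounds come from submartingales built on seminorms.

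Section \ref{SecMain} presents the system, states the results and compares them with \cite{GM,GGR}. Section \ref{SecAppl} deals with state-dependent rates and gene expression. Section \ref{SecProofs} contains the proofs of the theorems.

\section{The Control System and Main Results}\label{SecMain}

Let $E$ be a finite set and let $\Gamma$ be the canonical continuous-time Markov chain on $E$ with jump rates $\lambda_{\gamma\theta}\ge0$, where $\lambda_{\gamma\gamma}=0$. We write $\gamma\to\theta$ if $\lambda_{\gamma\theta}>0$. The law of the chain started at $\gamma$ is $\PP^\gamma$, its natural filtration is $(\cF_t)$ and its compensated jump measure is $\widetilde q$. We denote by $T_1$ the first jump time and by $\nu_t$ the number of jumps in $(0,t]$. The system is
\begin{equation}\label{SDE}
dX_t^{x,u}=\big[A(\Gamma_t)X_t^{x,u}+B(\Gamma_t)u_t\big]dt+\int_E C(\Gamma_{t-},\theta)X_{t-}^{x,u}\,\widetilde q(dt,d\theta),\qquad X_0^{x,u}=x,
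\end{equation}
with arbitrary matrices $A(\gamma),C(\gamma,\theta)\in\R^{N\times N}$ and $B(\gamma)\in\R^{N\times d}$. Set
\[
A_\gamma:=A(\gamma)-\sum_\theta\lambda_{\gamma\theta}C(\gamma,\theta),\qquad B_\gamma:=B(\gamma),\qquad J_{\gamma\theta}:=I+C(\gamma,\theta).
\]
Path by path, (\ref{SDE}) reads
\begin{equation}\label{Path}
\dot X_t=A_\gamma X_t+B_\gamma u_t\ \text{ in mode }\gamma,\qquad X_t=J_{\gamma\theta}X_{t-}\ \text{ at a jump from $\gamma$ to $\theta$}.
\end{equation}

A \emph{control} is a progressively measurable $\R^d$-valued process whose paths are almost surely locally integrable. Given a horizon $T>0$, we let $\|u\|_r$ be the norm of the path $u$ in $\LL^r(0,T)$. It is a random variable. For $p\in(0,\infty)$, $\cU_T^p$ is the set of controls with $\E^\gamma\|u\|_1^p<\infty$, where $\gamma$ is the initial mode.

\subsection{Controllability and Invariance Concepts}

\begin{definition}
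A \emph{null control} for $(\gamma,x)$ in time $T$ is a control such that $X_T^{x,u}=0$, $\PP^\gamma$-almost surely. The system is \emph{approximately controllable in $\LL^p$} in time $T$ if
\[
\inf_{u\in\cU^p_T}\E^\gamma|X_T^{x,u}-\xi|^p=0
\]
for all $\gamma\in E$, $x\in\R^N$ and $\xi\in\LL^p(\cF_T,\PP^\gamma;\R^N)$.
\end{definition}

A \emph{family} is a collection $Y=(Y_\gamma)_{\gamma\in E}$ of subspaces of $\R^N$. Families are ordered by inclusion in each mode. We put
\[
Y_\gamma^J:=\{x\in Y_\gamma:\ J_{\gamma\theta}x\in Y_\theta\text{ whenever }\gamma\to\theta\}.
\]
Let $\cK$ and $\cS$ be the smallest families such that, for all $\gamma$,
\begin{equation}\label{KS}
\im B_\gamma+A_\gamma\cK_\gamma\subset\cK_\gamma,\qquad \im B_\gamma+A_\gamma\cS^J_\gamma\subset\cS_\gamma .
\end{equation}
Thus $\cK_\gamma$ is the Kalman space of $(A_\gamma,B_\gamma)$. A third family is defined by means of seminorms.

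\begin{definition}
Let $\kappa\in[0,\infty)$. A \emph{$\kappa$-barrier} is a collection $h=(h_\gamma)_{\gamma\in E}$ of seminorms such that $h_\gamma$ vanishes on $\im B_\gamma$ and
\begin{equation}\label{Barrier}
h_\gamma(A_\gamma x)\le\kappa\sum_\theta\lambda_{\gamma\theta}\,h_\theta(J_{\gamma\theta}x)
\end{equation}
for all $\gamma$ and all $x\in\ker h_\gamma$. We let $\cL_\gamma$ be the intersection of the spaces $\ker h_\gamma$ over all $1$-barriers.
\end{definition}

\begin{remark}\label{RemBarrier}
The seminorms $\dist(\cdot,\cK_\gamma)$ form a $0$-barrier. The seminorms $\dist(\cdot,\cS_\gamma)$ form a $\kappa$-barrier for $\kappa$ large. Indeed, the left side of (\ref{Barrier}) and the sum on its right side are then seminorms on the finite-dimensional space $\cS_\gamma$, and the first vanishes on the kernel $\cS^J_\gamma$ of the second. Finally, the kernels of any barrier satisfy the second inclusion in (\ref{KS}). Hence $\cS\subset\cL\subset\cK$.
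\end{remark}

\subsection{Main Result: The Tail of Null Controls}

We adapt the controlled invariant subspaces of geometric control theory \cite{Wonham}. A family $W$ is \emph{viable} if
\[
A_\gamma W_\gamma\subset W_\gamma+\im B_\gamma\quad\text{and}\quad W_\gamma^J=W_\gamma,\qquad\text{for all }\gamma .
\]
For a viable $W$, let $\cK(W)$ and $\cS(W)$ be the smallest families $Y$ satisfying, respectively,
\begin{equation}\label{KSW}
W_\gamma\cap(\im B_\gamma+A_\gamma Y_\gamma)\subset Y_\gamma,\qquad W_\gamma\cap(\im B_\gamma+A_\gamma Y^J_\gamma)\subset Y_\gamma .
\end{equation}
They are obtained by iterating the left sides, starting from $Y=0$. They increase with $W$, they satisfy $\cS(W)\subset\cK(W)\subset W$, and they reduce to $\cK$ and $\cS$ when $W_\gamma=\R^N$ for all $\gamma$. We define
\begin{align*}
\cN&:=\text{the largest viable family $W$ with }\cK(W)=W,\\
\cN^+&:=\text{the largest viable family $W$ with }\cS(W)=W.
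\end{align*}

These families exist and can be computed as follows. Start from $W^0_\gamma=\R^N$ and let $W^{k+1}$ be the largest viable family contained in $\cK(W^k)$. One finds it by iterating $Y_\gamma\mapsto Y_\gamma^J\cap A_\gamma^{-1}(Y_\gamma+\im B_\gamma)$ from $Y=\cK(W^k)$. The sequence $W^k$ decreases to a viable family $W$ with $\cK(W)=W$. By monotonicity and induction, every such family is contained in every $W^k$. So the limit is $\cN$. Replacing $\cK$ by $\cS$ gives $\cN^+$. Each of these recursions stops after at most $N|E|$ steps, and none involves $T$. Note that $\cN^+\subset\cN\subset\cK$ and $\cN^+\subset\cS$.

\begin{theorem}\label{ThTail}
Let $T>0$, $\gamma\in E$ and $x\in\R^N$. The null controls for $(\gamma,x)$ in time $T$ behave as follows.
\begin{enumerate}
\item[(i)] If $x\notin\cN_\gamma$, there is no null control.
\item[(ii)] If $x\in\cN_\gamma\setminus\cN_\gamma^+$, every null control satisfies
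\[
\liminf_{R\to\infty}\frac{\log\PP^\gamma(\|u\|_1>R)}{\log R}\ge-1,
\]
and there is a null control such that
\[
\lim_{R\to\infty}\frac{\log\PP^\gamma(\|u\|_r>R)}{\log R}=-1\qquad\text{for all }r\in[1,\infty].
\]
\item[(iii)] If $x\in\cN_\gamma^+$, there is a null control such that $\E^\gamma\|u\|_\infty^p<\infty$ for all $p\in(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{RemGeneric}
Assume that no mode is absorbing and that $N\ge2d$. For Lebesgue almost all coefficients $(A,B,C)$, every pair $(A_\gamma,B_\gamma)$ is controllable and the matrices $[J_{\gamma\theta}B_\gamma,\,B_\theta]$, $\gamma\to\theta$, have rank $2d$. Then $\cN_\gamma=\R^N$ and $\cS_\gamma=\im B_\gamma$. So case (ii) applies to every $x\notin\im B_\gamma$.
\end{remark}

\subsection{A Criterion for Every Moment}

For $p\in(0,\infty)$, we set
\[
\cZ^p:=\cK\ \text{ if }p<1,\qquad \cZ^1:=\cL,\qquad \cZ^p:=\cS\ \text{ if }p>1 .
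\]

\begin{theorem}\label{ThLp}
Let $p\in(0,\infty)$ and $T>0$.

(i) One has $\inf_{u\in\cU_T^p}\E^\gamma|X_T^{x,u}|^p=0$ if and only if $x\in\cZ^p_\gamma$. In that case, bounded controls suffice.

(ii) The following properties are equivalent.
\begin{enumerate}
\item[(a)] $\cZ_\gamma^p=\R^N$ for all $\gamma\in E$.
\item[(b)] The system is approximately controllable in $\LL^p$ in time $T$.
\item[(c)] For all $\mu>0$ and all $(\gamma,x)$, some $u\in\bigcap_{t>0}\cU^p_t$ satisfies $\sup_{t\ge0}e^{\mu t}\,\E^\gamma|X_t^{x,u}|^p<\infty$.
\end{enumerate}

(iii) If $p\neq1$, they are also equivalent to the following property.
\begin{enumerate}
\item[(d)] Every $(\gamma,x)$ has a null control in time $T$ that belongs to $\cU_T^p$.
\end{enumerate}
This control can then be chosen linear in $x$, with $\E^\gamma\|u\|_\infty^p\le c|x|^p$.
\end{theorem}

The controls constructed for (c) are time-dependent feedbacks, linear in the sampled state. We make no claim about constant gains.

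\subsection{Comparison With \cite{GM} and \cite{GGR}}

Taking orthogonal complements in (\ref{KS}) shows that $V_\gamma:=\cS_\gamma^\perp$ is the largest family with
\[
V_\gamma\subset\ker B_\gamma^*,\qquad A_\gamma^*V_\gamma\subset V_\gamma+\sum_{\theta:\,\gamma\to\theta}J_{\gamma\theta}^*V_\theta .
\]
For constant $B$, this is the space $V_\gamma^{M,0}$ of \cite{GGR} when the maximal number $M$ of jumps is large. The case $p=2$ of Theorem \ref{ThLp}(i) thus extends the main theorem of that paper to chains that never stop.

For $C=0$, \cite[Criterion 4]{GM}, restated in \cite[Section 2.3]{GGR}, asserts that Kalman's condition in each mode suffices for approximate null-controllability in mean square. By Theorem \ref{ThLp}, this statement holds in $\LL^p$ for $p<1$, even when $C\ne0$. The next example shows that it fails for every $p\ge1$, including $p=2$.

\begin{example}
Let $E=\{0,1\}$, $\lambda_{01}=\lambda_{10}=\lambda>0$, $C=0$, $B=e_1\in\R^3$ and
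\[
A(0)=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad A(1)=\begin{pmatrix}0&0&0\\0&0&1\\1&0&0\end{pmatrix}.
\]
Then $\cK_0=\cK_1=\R^3$, whereas $\cS_0=\spn(e_1,e_2)$ and $\cS_1=\spn(e_1,e_3)$. The $1$-barriers are $h_0(x)=c_0|x_3|$, $h_1(x)=c_1|x_2|$, with $0\le c_0\le\lambda c_1$ and $c_1\le\lambda c_0$. Hence the system is approximately (null-)controllable in $\LL^p$ exactly when $p<1$, or $p=1$ and $\lambda<1$.

The failure in mean square can also be checked directly. Let $\varphi_t$ be the third coordinate of $X_t$ in mode $0$ and the second one in mode $1$. Then $e^{\lambda t}(-\lambda)^{-\nu_t}\varphi_t$ is a martingale for every square integrable control.
\end{example}

\subsection{Approximate or Exact Null-Controllability at $p=1$}

For $p\ne1$, the properties (a)--(d) are decided by linear algebra. No such test exists for the first moment, and the restriction $p\neq1$ in Theorem \ref{ThLp}(iii) cannot be removed.

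\begin{theorem}\label{ThCritical}
Let $p=1$. Consider the systems (\ref{SDE}) in which $C=0$, $B$ does not depend on the mode, all rates are $0$ or $1$, and every mode satisfies Kalman's condition.
\begin{enumerate}
\item[(i)] No algorithm decides property (a) for all such systems with rational coefficients, where $N$, $d$ and $E$ are part of the input. The same holds for property (d).
\item[(ii)] There is such a system, with real coefficients, that satisfies (a) and fails (d) for every $T>0$.
\end{enumerate}
\end{theorem}

\section{Towards Applications}\label{SecAppl}

\textbf{State-dependent rates.} In reaction networks, the switching rates usually depend on the concentrations. A bounded dependence of this kind does not affect the main result.

\begin{corollary}\label{CorPDMP}
Let $X$ obey (\ref{Path}), and let $\Gamma$ jump to $\theta$ with predictable intensity $m_t(\theta)\lambda_{\Gamma_{t-}\theta}$. Assume that $m_0^{-1}\le m_t(\theta)\le m_0$ for a constant $m_0\ge1$. The factor $m$ may depend on the past of $\Gamma$, $X$ and $u$. Then Theorem \ref{ThTail} holds with the same families $\cN$ and $\cN^+$.
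\end{corollary}

\begin{proof}
Fix $(\gamma,x)$ and $u$. By Girsanov's theorem for marked point processes \cite{Jacod}, the new law $\widetilde\PP$ has a density with respect to $\PP^\gamma$ on $\cF_T$, which lies between $c^{-1}m_0^{-\nu_T}$ and $c\,m_0^{\nu_T}$. All real powers of this density are integrable. By H\"older's inequality,
\[
\widetilde\PP(\Lambda)\le c_\eps\PP^\gamma(\Lambda)^{1-\eps}\quad\text{and}\quad\PP^\gamma(\Lambda)\le c_\eps\widetilde\PP(\Lambda)^{1-\eps}
\]
for all $\Lambda\in\cF_T$ and $\eps\in(0,1)$. So the two laws have the same null sets and give the same tail exponents.
\end{proof}

\textbf{The operon model.} Consider the model of \cite[Section 3]{GGR}, in its notation, without stopping the chain. Assume that $k_8(e^3)\ne k_5^*$. The recursion for $\cS$ adds the second basis vector in the modes $e^1$ and $e^2$, then in the mode $e^3$. After that it adds the third basis vector in all modes. Hence $\cS_\gamma=\cN^+_\gamma=\R^3$, and every state has a null control with all moments.

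\medskip
\textbf{A model with bursts at every switch.} Let $x_1$ and $x_2$ be the signed deviations of messenger RNA and protein from reference levels. A promoter with states $\gamma\in\{0,1\}$ leaves $\gamma$ at rate $\lambda_\gamma$. Between switches,
\[
\dot x_1=-\delta_1x_1+u,\qquad \dot x_2=k_\gamma x_1-\delta_2x_2 .
\]
When the promoter leaves $\gamma$, a burst adds $b_\gamma x_1$ to $x_2$. All parameters are positive. Here $\cN_\gamma=\R^2$, $\cS_\gamma=\spn(e_1)$ and $\cN_\gamma^+=\{0\}$. Every nonzero deviation can be removed in any time, and the optimal tail is $R^{-1+o(1)}$. The $1$-barriers are $h_\gamma(x)=c_\gamma|x_2|$ with $0\le c_\gamma k_\gamma\le\lambda_\gamma b_\gamma c_{1-\gamma}$. So approximate controllability in $\LL^1$ holds if and only if
\[
k_0k_1>(\lambda_0b_0)(\lambda_1b_1),
\]
that is, if continuous synthesis exceeds average synthesis by bursts, in geometric mean over the two modes.

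\section{Proof of the Results}\label{SecProofs}

\subsection{Technical Preliminaries}\label{SubPrelim}

In Subsections \ref{SubPrelim}--\ref{SubExact}, the state space may be a subspace of $\R^N$ that depends on the mode, with $J_{\gamma\theta}$ mapping the space of $\gamma$ into that of $\theta$. This changes nothing in the arguments and is needed in Subsection \ref{SubTail}. The letter $c$ denotes constants that may change from line to line.

Let $\bar\lambda:=\max_\gamma\sum_\theta\lambda_{\gamma\theta}$, and let $\rho\ge1$ bound the operator norms of all $A_\gamma$, $B_\gamma$ and $J_{\gamma\theta}$. The transition matrix $\Phi(t,s)$ of the uncontrolled system satisfies
\begin{equation}\label{Duhamel}
X_t^{x,u}=\Phi(t,0)x+\int_0^t\Phi(t,s)B_{\Gamma_s}u_s\,ds,\qquad|\Phi(t,s)|\le e^{\rho(t-s)}\rho^{\nu_t-\nu_s}.
\end{equation}
Since the intensity of $\nu$ is at most $\bar\lambda$, we have, for $r\ge1$ and $p>0$,
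\begin{equation}\label{Poisson}
\E\big[r^{\nu_t-\nu_s}\,\big|\,\cF_s\big]\le e^{\bar\lambda(r-1)(t-s)},\qquad \E\big[|\Phi(t,s)|^p\,\big|\,\cF_s\big]\le e^{\beta(t-s)},
\end{equation}
where $\beta:=p\rho+\bar\lambda(\rho^p-1)$. In particular, $G:=e^{\rho T}\rho^{\nu_T+1}$ has moments of all orders, and
\begin{equation}\label{Pathwise}
|X_t^{x,u}|\le G\Big(|x|+\int_0^t|u_s|\,ds\Big),\qquad t\le T.
\end{equation}

We will often superpose controls. Let $(e_i)$ be an orthonormal basis. Suppose that $|u^i|\le R$ and $\E^\gamma|X_t^{e_i,u^i}|^p\le\delta$ for all $i$. Then $u:=\sum_i\langle x,e_i\rangle u^i$ satisfies
\begin{equation}\label{Superpose}
|u|\le NR|x|,\qquad \E^\gamma|X_t^{x,u}|^p\le N^{p+1}\delta|x|^p .
\end{equation}
If such controls are given for every mode, they can be started at any deterministic time from the current mode and state. By the Markov property, (\ref{Superpose}) then holds conditionally on the past.

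\subsection{Lower Bounds From Barriers}

For a control $u$ and $R>0$, set $\sigma_R:=\inf\{t\ge0:\int_0^t|u_s|\,ds\ge R\}$.

\begin{lemma}\label{LemSub}
Let $h$ be a $\kappa$-barrier. There is $\zeta\ge0$ such that, for every trajectory $X=X^{x,u}$ and every $R$, the process
\[
H_t:=e^{\zeta t}\kappa^{\nu_t}h_{\Gamma_t}(X_t)\qquad(0^0:=1),
\]
stopped at $\sigma_R$, is a submartingale. If $\kappa=0$, then $H$ is non-decreasing on $[0,T_1)$.
\end{lemma}

\begin{proof}
Write $z=z'+z''$ with $z'\in\ker h_\gamma$ and $z''\perp\ker h_\gamma$. Then $|z''|\le c\,h_\gamma(z)$. Applying (\ref{Barrier}) to $z'$, we obtain a constant $\zeta_0\ge0$ such that
\begin{equation}\label{BarrierAll}
h_\gamma(A_\gamma z)\le\zeta_0h_\gamma(z)+\kappa\sum_\theta\lambda_{\gamma\theta}h_\theta(J_{\gamma\theta}z)\qquad\text{for all }\gamma,z.
\end{equation}
Put $\zeta:=\zeta_0+\bar\lambda$. While the mode is $\gamma$, the function $h_\gamma(X_t)$ is absolutely continuous. Its derivative is at least $-h_\gamma(\dot X_t)=-h_\gamma(A_\gamma X_t)$, since $h_\gamma$ vanishes on $\im B_\gamma$. With (\ref{BarrierAll}), this proves the last assertion. After compensation of the jumps, the drift of $H$ in mode $\gamma$ is at least
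\[
e^{\zeta t}\kappa^{\nu_t}\Big[\zeta h_\gamma(X_t)-h_\gamma(A_\gamma X_t)+\sum_\theta\lambda_{\gamma\theta}\big(\kappa h_\theta(J_{\gamma\theta}X_t)-h_\gamma(X_t)\big)\Big]\ge0 .
\]
Up to time $\sigma_R\wedge T$, the integrand of the compensated jump term is bounded by the integrable variable $c(\kappa\vee1)^{\nu_T}G(|x|+R)$. So this term, once stopped, is a martingale.
\end{proof}

\begin{proposition}\label{PropLower}
(i) Let $x\notin\cZ_\gamma^p$. There is $c>0$ such that $\E^\gamma|X_T^{x,u}|^p\ge c^{-1}e^{-cT}$ for all $T>0$ and all $u\in\cU_T^p$.

(ii) Let $u$ be a null control for $(\gamma,x)$ in time $T$. Assume that $\PP^\gamma(X^{x,u}_t\notin\cS_{\Gamma_t})>0$ for some $t<T$. Then $\liminf_{R\to\infty}R^{1+\eps}\,\PP^\gamma(\|u\|_1\ge R)>0$ for every $\eps>0$.
\end{proposition}

\begin{proof}
(i) By Remark \ref{RemBarrier} and the definition of $\cL$, there is a $\kappa$-barrier with $h_\gamma(x)>0$, where $\kappa=0$ if $p<1$, $\kappa=1$ if $p=1$, and $\kappa\ge1$ if $p>1$.

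If $p<1$, Lemma \ref{LemSub} gives $h_\gamma(X_T)\ge e^{-\zeta T}h_\gamma(x)$ on $\{T_1>T\}$. This event has probability at least $e^{-\bar\lambda T}$, and the claim follows.

If $p\ge1$, we first check that $\sup_{t\le T}H_t$ is integrable. For $p>1$, this follows from (\ref{Pathwise}) and H\"older's inequality. For $p=1$, (\ref{Duhamel}) bounds the supremum by a constant times
\[
\rho^{\nu_T}|x|+\int_0^T\rho^{\nu_T-\nu_s}|u_s|\,ds .
\]
Conditioning the integrand on $\cF_s$ and using (\ref{Poisson}) shows that this variable is integrable. We may therefore let $R\to\infty$ in Lemma \ref{LemSub}, which gives
\[
h_\gamma(x)\le\E^\gamma H_T\le c\,e^{\zeta T}\,\E^\gamma\big[\kappa^{\nu_T}|X_T|\big].
\]
This is the claim for $p=1$. For $p>1$, we conclude by H\"older's inequality and (\ref{Poisson}).

(ii) Take $h_\theta=\dist(\cdot,\cS_\theta)$ and $\kappa\ge1$ large. By Fatou's lemma,
\[
\liminf_{R\to\infty}\E^\gamma H_{t\wedge\sigma_R}\ge\E^\gamma H_t>0 .
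\]
On the other hand, $H_T=0$. Hence Lemma \ref{LemSub}, (\ref{Pathwise}) and H\"older's inequality give
\begin{align*}
\E^\gamma H_{t\wedge\sigma_R}&\le\E^\gamma\big[H_{\sigma_R};\,\sigma_R<T\big]\le c(|x|+R)\,\E^\gamma\big[\kappa^{\nu_T}G;\,\sigma_R<T\big]\\
&\le c_\eps(|x|+R)\,\PP^\gamma(\|u\|_1\ge R)^{1/(1+\eps)}.\qedhere
\end{align*}
\end{proof}

\subsection{A First-Jump Inequality}

Fix $p\in(0,\infty)$ and define
\[
w_\gamma(t,R;x):=\inf\big\{\E^\gamma|X_t^{x,u}|^p:\ |u|\le R\big\}.
\]
This quantity is non-increasing in $R$. Switching the control off and using (\ref{Poisson}), we get
\begin{equation}\label{Coast}
w_\gamma(t,R;x)\le e^{\beta t}|x|^p,\qquad w_\gamma(t+s,R;x)\le e^{\beta s}w_\gamma(t,R;x).
\end{equation}

\begin{lemma}\label{LemJump}
There are constants $c$ and $k$, with $k=1$ if $p\le1$, such that for all $s,t\in(0,1]$, $R>0$, and all $\gamma$, $x$, $v$,
\begin{align}
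w_\gamma(s,|v|/s;B_\gamma v)&\le c(s+s^p)|v|^p,\label{Base}\\
w_\gamma(t+s,2R/s;A_\gamma x)&\le ke^{\beta s}\Big[2s^{-p}w_\gamma(t,R;x)+s^{1-p}\sum_\theta\lambda_{\gamma\theta}w_\theta(t,R;J_{\gamma\theta}x)\Big]\label{Step}\\
&\qquad+c(s+s^p)|x|^p.\notag
\end{align}
\end{lemma}

\begin{proof}
For (\ref{Base}), start from $B_\gamma v$ and use the constant control $-v/s$. If $\nu_s=0$, then $|X_s|\le cs|v|$. Otherwise $|X_s|\le c\rho^{\nu_s}|v|$, and
\[
\E^\gamma[\rho^{p\nu_s};\,\nu_s\ge1]\le e^{\bar\lambda(\rho^p-1)s}-e^{-\bar\lambda s}\le cs .
\]

For (\ref{Step}), take any controls $u$ and $u^\theta$, $\theta\in E$, that are bounded by $R$ and vanish after time $t$. Put
\[
m:=\E^\gamma|X_t^{x,u}|^p,\qquad m_\theta:=\E^\theta\big|X_t^{J_{\gamma\theta}x,u^\theta}\big|^p .
\]
We define a control $\widetilde u$ as follows. It vanishes up to time $s\wedge T_1$. If $T_1>s$, it then runs $u$, shifted to start at time $s$. If $T_1\le s$ and $\Gamma_{T_1}=\theta$, it runs $u^\theta$, shifted to start at time $T_1$. Let $\widetilde X$ be the corresponding trajectory from $z:=e^{-sA_\gamma}x$.

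On $\{T_1>s\}$ we have $\widetilde X_s=x$. The event $\{T_1\le s,\ \Gamma_{T_1}=\theta\}$ has probability at most $\lambda_{\gamma\theta}s$. On this event $|\widetilde X_{T_1}-J_{\gamma\theta}x|\le cs|x|$, and the remaining time $t+s-T_1$ lies in $[t,t+s]$. The strong Markov property, linearity and (\ref{Poisson}) yield
\[
\E^\gamma|\widetilde X_{t+s}|^p\le m+2^{(p-1)^+}s\sum_\theta\lambda_{\gamma\theta}\big(e^{\beta s}m_\theta+cs^p|x|^p\big).
\]
Now write $A_\gamma x=(x-z)/s+y$, where $|y|\le cs|x|$. The control $(u-\widetilde u)/s$ is bounded by $2R/s$, and its trajectory from $A_\gamma x$ is
\[
s^{-1}X^{x,u}-s^{-1}\widetilde X+X^{y,0}.
\]
At time $t+s$, the $p$-th moment of this trajectory is at most
\[
3^{(p-1)^+}\Big(s^{-p}e^{\beta s}m+s^{-p}\,\E^\gamma|\widetilde X_{t+s}|^p+cs^p|x|^p\Big).
\]
Taking the infimum over $u$ and the $u^\theta$ gives (\ref{Step}) with $k=6^{(p-1)^+}$.
\end{proof}

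The error that remains when fast controls are restricted to polynomial size is
\[
\ell^p_\gamma(x):=\lim_{a\to\infty}\ \limsup_{\eps\to0}\ w_\gamma(\eps,\eps^{-a};x).
\]

\begin{proposition}\label{PropUpper}
(i) The function $\ell_\gamma^p$ vanishes on $\cS_\gamma$ for every $p$, and on $\cK_\gamma$ if $p<1$.

(ii) The functions $\ell^1_\gamma$ are seminorms. They satisfy (\ref{Barrier}) with $\kappa=1$ for all $x\in\cS_\gamma$.

(iii) If $x\in\cZ^p_\gamma$, then $\inf_Rw_\gamma(T,R;x)=0$ for every $T>0$.
\end{proposition}

\begin{proof}
(i) Call $x$ \emph{cheap} in mode $\gamma$ if $w_\gamma(\eps,\eps^{-a};x)=O(\eps^b)$ as $\eps\to0$, for some $a,b>0$. For every integer $n\ge1$, (\ref{Coast}) then gives
\[
w_\gamma(\eps,\eps^{-na};x)\le e^{\beta\eps}w_\gamma(\eps^n,\eps^{-na};x)=O(\eps^{nb}).
\]
So $b$ can be made as large as we wish by increasing $a$. By linearity, the cheap states in mode $\gamma$ form a subspace. By (\ref{Base}), it contains $\im B_\gamma$.

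Let $x$ be cheap in mode $\gamma$, and let $a$ be so large that one can take $b=p+1$. Apply (\ref{Step}) with $t=s=\eps/2$ and $R=s^{-a}$. For small $\eps$, we obtain
\begin{equation}\label{Cheap}
w_\gamma(\eps,\eps^{-a-2};A_\gamma x)\le ke^{\beta s}s^{1-p}\sum_\theta\lambda_{\gamma\theta}w_\theta(s,s^{-a};J_{\gamma\theta}x)+O(s+s^p).
\end{equation}
The sum is bounded, by (\ref{Coast}). Hence $A_\gamma x$ is cheap if $p<1$. For arbitrary $p$, suppose in addition that $J_{\gamma\theta}x$ is cheap in mode $\theta$ whenever $\gamma\to\theta$. Then the sum is $O(s^p)$ for large $a$, and $A_\gamma x$ is cheap again. The minimality of $\cK$ and $\cS$ proves (i).

(ii) Let $p=1$. Adding and rescaling controls shows that $\ell_\gamma^1$ is a seminorm, since constant factors in the bound $\eps^{-a}$ are absorbed by increasing $a$. Every $x\in\cS_\gamma$ is cheap. Letting $\eps\to0$ and then $a\to\infty$ in (\ref{Cheap}) gives the inequality.

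(iii) For $p\ne1$, this follows from (i) and (\ref{Coast}). Let $p=1$ and set $w_\gamma(t;x):=\inf_Rw_\gamma(t,R;x)$. This is a seminorm in $x$. By (\ref{Coast}), $e^{-\beta t}w_\gamma(t;x)$ is non-increasing in $t$ and at most $|x|$. Therefore
\[
h_\gamma(x):=\lim_{t\downarrow0}w_\gamma(t;x)=\sup_{t>0}e^{-\beta t}w_\gamma(t;x)
\]
is a seminorm. It vanishes on $\im B_\gamma$, by (\ref{Base}). If $h_\gamma(x)=0$, then $w_\gamma(t;x)=0$ for all $t>0$. In that case, (\ref{Step}) with $t=s$ and $R\to\infty$ gives
\[
w_\gamma(2s;A_\gamma x)\le e^{\beta s}\sum_\theta\lambda_{\gamma\theta}w_\theta(s;J_{\gamma\theta}x)+cs|x| .
\]
Letting $s\to0$, we see that $h$ is a $1$-barrier. Consequently $h_\gamma$ vanishes on $\cL_\gamma$, and so does $w_\gamma(T;\cdot)$.
\end{proof}

\subsection{From Approximate to Exact Null Controls}\label{SubExact}

\begin{proposition}\label{PropExact}
Let $\mathcal P\subset(0,\infty)$ be a nonempty set such that $\ell_\theta^p\equiv0$ for all $p\in\mathcal P$ and $\theta\in E$. For all $T>0$ and $(\gamma,x)$, there is a null control in time $T$, linear in $x$, such that $\E^\gamma\|u\|_\infty^p\le c_p|x|^p$ for all $p\in\mathcal P$.
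\end{proposition}

\begin{proof}
Choose a non-decreasing sequence $(p_j)_{j\ge1}$ in $\mathcal P$ such that every element of $\mathcal P$ is at most some $p_j$. By the assumption and (\ref{Superpose}), there are exponents $a_j$ with the following property. For all sufficiently small $\eps$, depending on $j$, and every $(\theta,z)$, there is a control $v$, linear in $z$, such that
\begin{equation}\label{Contract}
|v|\le\eps^{-a_j}|z|,\qquad\E^\theta|X_\eps^{z,v}|^{p_j}\le(|z|/2)^{p_j}.
\end{equation}

For $n\ge1$, let $t_n:=T(1-1/n)$ and $\eps_n:=t_{n+1}-t_n=T/(n(n+1))$. Choose $n_1<n_2<\cdots$ such that, for all $n\ge n_j$, (\ref{Contract}) is available with $\eps=\eps_n$ and $\eps_n^{-a_j}\le(3/2)^n$. Put $u=0$ before $t_{n_1}$ and from time $T$ on. For $n_j\le n<n_{j+1}$, use on $[t_n,t_{n+1})$ the control (\ref{Contract}) of index $j$, started from $(\Gamma_{t_n},X_{t_n})$.

Fix $p\in\mathcal P$. By Jensen's inequality, the second bound in (\ref{Contract}) holds with $p$ in place of $p_j$ as soon as $p_j\ge p$. Hence $\E^\gamma|X_{t_{n+1}}|^p\le2^{-p}\,\E^\gamma|X_{t_n}|^p$ for all large $n$. By (\ref{Pathwise}), each of the finitely many earlier steps multiplies the $p$-th moment by at most a constant. It follows that $\E^\gamma|X_{t_n}|^p\le c\,2^{-np}|x|^p$, and
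\[
\E^\gamma\|u\|_\infty^p\le\sum_{n\ge1}(3/2)^{np}\,\E^\gamma|X_{t_n}|^p\le c_p|x|^p .
\]
In particular, $u$ is a control. Its trajectory is almost surely continuous at $T$, and $X_{t_n}\to0$ in probability. Thus $X_T=0$.
\end{proof}

\subsection{The Tail of Null Controls (Proof of Theorem \ref{ThTail})}\label{SubTail}

\textbf{Restricted systems.} Let $W$ be viable. Choose linear maps $F_\gamma:W_\gamma\to\R^d$ such that $A^W_\gamma:=A_\gamma+B_\gamma F_\gamma$ maps $W_\gamma$ into itself. Let $\Pi_\gamma$ be the orthogonal projection of $\R^d$ onto $B_\gamma^{-1}W_\gamma$. The \emph{restricted system} has state space $W_\gamma$ in mode $\gamma$, and its coefficients in (\ref{Path}) are $A_\gamma^W$, $B_\gamma\Pi_\gamma$ and $J_{\gamma\theta}|_{W_\gamma}$. Every subspace $Y\subset W_\gamma$ satisfies
\[
W_\gamma\cap(\im B_\gamma+A_\gamma Y)=\im(B_\gamma\Pi_\gamma)+A^W_\gamma Y .
\]
Comparing (\ref{KS}) and (\ref{KSW}), we see that the families $\cK$ and $\cS$ of the restricted system are $\cK(W)$ and $\cS(W)$.

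A trajectory of the restricted system with control $v$ solves (\ref{Path}) with $u=F_\Gamma X+\Pi_\Gamma v$. Conversely, suppose that a solution of (\ref{Path}) satisfies $X_t\in W_{\Gamma_t}$ for all $t$, and put $v=u-F_\Gamma X$. Then $B_\Gamma v=\dot X-A^W_\Gamma X\in W_\Gamma$ almost everywhere, so $X$ is a trajectory of the restricted system with control $v$. In these two situations, (\ref{Pathwise}) gives, respectively,
\begin{equation}\label{Compare}
\|u\|_\infty\le G'(|x|+\|v\|_\infty)\qquad\text{and}\qquad\|v\|_1\le G'(|x|+\|u\|_1),
\end{equation}
where $G'$ has moments of all orders.

\medskip
\textbf{Upper bounds.} Let $x\in\cN_\gamma$ and restrict the system to $W=\cN$. Since $\cK(W)=W$, Proposition \ref{PropUpper}(i) allows us to apply Proposition \ref{PropExact} with $\mathcal P=(0,1)$. By (\ref{Compare}) and H\"older's inequality, we obtain a null control $u$ of the original system such that $\E^\gamma\|u\|_\infty^p<\infty$ for all $p<1$. Markov's inequality gives
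\begin{equation}\label{UpperTail}
\limsup_{R\to\infty}\frac{\log\PP^\gamma(\|u\|_\infty>R)}{\log R}\le-1 .
\end{equation}
The same argument with $W=\cN^+$ and $\mathcal P=(0,\infty)$ proves (iii).

\medskip
\textbf{Lower bounds.} Let $u$ be any null control for $(\gamma,x)$. We set it to zero after $T$ and write $X=X^{x,u}$. Say that a family $Y$ \emph{carries} $X$ if, almost surely, $X_t\in Y_{\Gamma_t}$ for all $t\ge0$. By right continuity, it is enough that this hold $dt\otimes\PP^\gamma$-almost everywhere. The property is stable under finite intersections. Since dimensions are finite, there is a smallest family $W$ that carries $X$. In particular, $x\in W_\gamma$.

The family $W$ is viable. Indeed, in mode $\theta$ we have $\dot X_t\in W_\theta$ for almost every $t$, and hence $A_\theta X_t\in W_\theta+\im B_\theta$. Moreover, there is almost surely no jump from $\theta$ to $\theta'$ at which $J_{\theta\theta'}X_{t-}\notin W_{\theta'}$. The compensation formula gives
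\[
\lambda_{\theta\theta'}\int_0^\infty\PP^\gamma\big(\Gamma_t=\theta,\ J_{\theta\theta'}X_t\notin W_{\theta'}\big)\,dt=0 .
\]
So the family $W_\theta^J\cap A_\theta^{-1}(W_\theta+\im B_\theta)$ carries $X$, and it equals $W$ by minimality. Thus $X$ is a trajectory of the system restricted to $W$, for a null control $v$.

Next, $\cK(W)=W$. In mode $\theta$, the class of $X_t$ modulo $\cK(W)_\theta$ solves a homogeneous linear differential equation, so it cannot reach zero from a nonzero value. Given $\cF_t$, the probability of having no jump in $(t,T]$ is positive. Since $X_T=0$, we get $X_t\in\cK(W)_{\Gamma_t}$ almost surely, for each $t$. Minimality gives $\cK(W)=W$. Hence $x\in W_\gamma\subset\cN_\gamma$, which proves (i).

Finally, suppose that $x\notin\cN_\gamma^+$. Then $\cS(W)\ne W$, so $\cS(W)$ does not carry $X$. Therefore $\PP^\gamma(X_t\notin\cS(W)_{\Gamma_t})>0$ for some $t<T$, and Proposition \ref{PropLower}(ii) applies to the restricted system. Let $\eps>0$. For large $R$, (\ref{Compare}) gives
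\[
\PP^\gamma(\|u\|_1>R)\ge\PP^\gamma(\|v\|_1\ge R^{1+\eps})-\PP^\gamma(2G'\ge R^\eps)\ge c_\eps R^{-(1+\eps)^2}
\]
with $c_\eps>0$, because the subtracted term decays faster than every power of $R$. This is the lower bound in (ii). Together with (\ref{UpperTail}) and $\|u\|_1\le T^{1-1/r}\|u\|_r\le T\|u\|_\infty$, it completes the proof. \qed

\subsection{The Criterion in $\LL^p$ (Proof of Theorem \ref{ThLp})}

Part (i) follows from Propositions \ref{PropLower}(i) and \ref{PropUpper}(iii). Proposition \ref{PropLower}(i) also shows that each of (b), (c) and (d) implies (a), for every $p$. If $p\ne1$ and (a) holds, Propositions \ref{PropUpper}(i) and \ref{PropExact} give (d) with the stated bound.

It remains to deduce (b) and (c) from (a). Let $\delta,\eta>0$. By (i) and (\ref{Superpose}), every $(\theta,z)$ has a control $v$, linear in $z$, such that
\begin{equation}\label{Small}
|v|\le c_{\delta,\eta}|z|,\qquad\E^\theta|X_\delta^{z,v}|^p\le\eta|z|^p .
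\end{equation}
Repeating this on the intervals $[n,n+1)$ with $\eta=e^{-\mu}$, and using (\ref{Pathwise}) between integer times, we obtain (c).

For (b), note that there is almost surely no jump at time $T$. By truncation and martingale convergence, we may thus assume that $\xi$ is bounded and $\cF_{t_0}$-measurable for some $t_0<T$. Let $\delta<T-t_0$. Use the zero control up to time $T-\delta$, and then the control (\ref{Small}) associated with $z=X_{T-\delta}-\xi$. This control belongs to $\cU_T^p$. By linearity,
\[
\E^\gamma|X_T-\Phi(T,T-\delta)\xi|^p\le\eta\,\E^\gamma|X_{T-\delta}-\xi|^p .
\]
By dominated convergence, $\Phi(T,T-\delta)\xi\to\xi$ in $\LL^p$ as $\delta\to0$. Choosing first $\delta$ and then $\eta$ small proves (b). \qed

\subsection{The First Moment (Proof of Theorem \ref{ThCritical})}

\textbf{A system attached to a set of matrices.} Let $M_1=I,M_2,\dots,M_m$ and $D$ be $n\times n$ matrices. Take $E=\{0,\dots,m\}$ and $C=0$. Let $\lambda_{0i}=\lambda_{i0}=1$ for $1\le i\le m$, and let all other rates be zero. The state is $(y,x_1,\dots,x_m,z_0,\dots,z_m)$, with all blocks in $\R^n$. In every mode, $\dot z_j=u_j$ for $0\le j\le m$. The other equations are
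\[
\begin{array}{lll}
\text{in mode }0:&\dot y=Dy+\sum_{j}M_jx_j,&\dot x_j=z_j\quad(1\le j\le m),\\[3pt]
\text{in mode }i\ge1:&\dot y=z_0,\quad\dot x_i=y,&\dot x_j=z_j\quad(j\ne i).
\end{array}
\]
Since $M_1=I$, every mode satisfies Kalman's condition. Since $B$ is constant and $J_{\gamma\theta}=I$, the space $\cS_\gamma$ contains $\im B+A_\gamma\im B$. Thus $\cS_0\supset\{y=0\}$ and $\cS_i\supset\{x_i=0\}$.

Call a seminorm $g$ on $\R^n$ \emph{invariant} if $g(M_iv)\le g(v)$ for all $i$ and $v$. Let $h$ be either a $1$-barrier or the collection $\ell^1$. In both cases, $h_\gamma$ vanishes on $\cS_\gamma$, and (\ref{Barrier}) holds on $\cS_\gamma$ with $\kappa=1$ (Remark \ref{RemBarrier} and Proposition \ref{PropUpper}). So $h_0=g(y)$ and $h_i=g_i(x_i)$ for some seminorms $g,g_i$ on $\R^n$. Apply (\ref{Barrier}) in mode $0$ to the state whose only nonzero block is $x_i=v$, and in mode $i$ to the state whose only nonzero block is $y=v$. This gives
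\begin{equation}\label{Sandwich}
g(M_iv)\le g_i(v)\le g(v).
\end{equation}
Hence $g$ is invariant, and $g=0$ implies $h=0$. If $h$ is a $1$-barrier, we may also apply (\ref{Barrier}) in mode $0$ to the state whose only nonzero block is $y\in\ker g$. This shows that $D\ker g\subset\ker g$.

Conversely, if $g$ is invariant and $D\ker g\subset\ker g$, then $h_0=g(y)$ and $h_i=g(x_i)$ define a $1$-barrier, by the triangle inequality. We conclude that
\begin{equation}\label{Reduction}
\text{(a) holds if and only if $g=0$ is the only invariant seminorm with $D\ker g\subset\ker g$.}
\end{equation}

\medskip
\textbf{Undecidability.} Take $D=0$. If (a) holds, then (\ref{Sandwich}) and (\ref{Reduction}) give $\ell^1=0$, and Proposition \ref{PropExact} gives (d). So (a) and (d) are both equivalent to the absence of a nonzero invariant seminorm.

We use the emptiness problem for probabilistic automata, which is undecidable \cite{Paz,BT}. Its input consists of rational row-stochastic $n\times n$ matrices $P_1,\dots,P_k$, a rational probability vector $\pi$, a vector $\eta\in\{0,1\}^n$ and a rational $\tau\in(0,1)$. The question is whether $\pi^*P\eta>\tau$ for some product $P$ of the $P_a$, possibly the empty one. Adapting the reduction of Blondel and Tsitsiklis \cite{BT}, we let the $M_i$ be
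\[
I,\qquad P_1,\dots,P_k,\qquad\tau^{-1}\eta\pi^*,\qquad e_1\pi^*,\dots,e_n\pi^* .
\]

Suppose that $\pi^*P\eta\le\tau$ for all products $P$. Then $g(v):=\sup_P|\pi^*Pv|$ is a nonzero seminorm. It satisfies
\[
g(P_av)\le g(v),\qquad|\pi^*v|\le g(v),\qquad g(\eta)\le\tau,\qquad g(e_j)\le1,
\]
so it is invariant.

Suppose instead that $\tau':=\pi^*P\eta>\tau$ for some $P$, and let $g$ be invariant. Then
\[
(\tau'/\tau)\,g(\eta)=g(\tau^{-1}\eta\pi^*P\eta)\le g(\eta),
\]
so $g(\eta)=0$. Next, $\tau'g(e_j)=g(e_j\pi^*P\eta)\le g(\eta)=0$ for all $j$. Hence $g=0$. This proves (i).

\medskip
\textbf{Property (a) does not imply (d).} We combine a rotation and a projection, in the spirit of the marginally unstable systems of Protasov and Jungers \cite{PJ}. Let $n=m=3$ and $\alpha\in[0,1]$. Let $M_2$ be the rotation of angle $2\pi\alpha$ about $e_3$, and set
\[
M_3(v_1,v_2,v_3):=(v_1,0,v_2+v_3),\qquad D:=e_1e_3^* .
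\]
For $k\ge0$ and $\phi=2\pi k\alpha$, we have
\begin{equation}\label{Rot}
M_3M_2^k(v_1,0,v_3)=(v_1\cos\phi,\ 0,\ v_3+v_1\sin\phi).
\end{equation}

Let $\alpha$ be irrational and let $g$ be invariant. For $k\ge1$, the vectors $(M_3M_2^k)^je_1$ converge to $\cot(\phi/2)e_3$ as $j\to\infty$. Hence $|\cot(\pi k\alpha)|\,g(e_3)\le g(e_1)$ for all $k\ge1$, which forces $g(e_3)=0$. If also $D\ker g\subset\ker g$, then $g(e_1)=0$ and $g(M_2e_1)=0$, so $g=0$. By (\ref{Reduction}), property (a) holds for every irrational $\alpha$.

Let $\alpha$ be rational. Then $\phi$ takes finitely many values modulo $2\pi$, and there is $b>0$ such that $|\sin\phi|\le b(1-|\cos\phi|)$ for all of them. The maps $M_3M_2^k$ are uniformly bounded and take values in the plane $\{v_2=0\}$. By (\ref{Rot}), they do not increase the norm $b|v_1|+|v_3|$ on that plane. So the products $P$ of the $M_i$ are uniformly bounded, and $g(v):=\sup_P|Pv|$ is an invariant norm. Let $\bar x$ be the state whose only nonzero block is $y=e_1$. The barrier associated with $g$ shows that $\bar x\notin\cL_0$. By Theorem \ref{ThLp}(i), for every integer $j\ge1$,
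\[
\delta(\alpha,j):=\inf_{u\in\cU_j^1}\E^0|X_j^{\bar x,u}|>0 .
\]

Write $X(\alpha)$ for the trajectory from $\bar x$ with parameter $\alpha$ and a given control $u$. Since $C=0$, Gronwall's lemma gives deterministic constants $c_j>0$, independent of $u$, such that
\[
|X_j(\alpha)-X_j(\alpha')|\le c_j|\alpha-\alpha'|\Big(1+\int_0^j|u_s|\,ds\Big),\qquad\alpha,\alpha'\in[0,1].
\]
Let $O_j$ be the set of $\alpha\in[0,1]$ such that $|\alpha-\alpha'|<\delta(\alpha',j)/(jc_j)$ for some rational $\alpha'\in[0,1]$. This set is open and dense. By Baire's theorem, $\bigcap_jO_j$ contains an irrational number $\alpha$. The corresponding system satisfies (a).

Suppose that this system had a null control $u\in\cU_T^1$ for $(0,\bar x)$ in some time $T$. Set $u$ to zero after $T$, so that $X_j(\alpha)=0$ for all $j\ge T$. For each such $j$, the rational $\alpha'$ provided by $\alpha\in O_j$ satisfies
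\[
0<\delta(\alpha',j)\le\E^0|X_j(\alpha')|\le\frac{\delta(\alpha',j)}{j}\big(1+\E^0\|u\|_1\big).
\]
This is impossible for large $j$. Hence (d) fails for every $T$, which proves (ii). \qed

\end{document}
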